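# A tight lower bound for nonnegative rank-one approximation with few signed rows and columns

Claude

*Autonomous unpublished manuscript*

**Abstract** Finding the best nonnegative rank-one approximation of a matrix (R1N) is easy when the matrix is nonnegative. Gillis and Glineur proved, by encoding bicliques, that it is NP-hard when negative entries are allowed. In this paper, we determine how its complexity depends on the number $k$ of rows and columns needed to cover the negative entries. We show that $k$ such rows can encode $\Omega(k^2)$ choices from an arbitrarily large alphabet. Hence, unless the exponential time hypothesis fails, R1N cannot be solved exactly in time $f(k)L^{o(k^2)}$, where $L$ is the input length. The quadratic exponent is tight: we solve $m$-by-$n$ instances in time $(m+n)^{k^2/2+O(k)}\mathrm{poly}(L)$. We apply these results to bipartite graphs with $\nu$ vertices. Given the size of the maximum-edge bicliques, one can construct in polynomial time an instance whose global minima correspond one-to-one to these bicliques and whose negative entries lie in $O(\sqrt{\nu/\log\nu})$ rows. For instances of polynomial size, this order is unconditionally optimal in the worst case. Finally, both running time bounds extend to testing copositivity of matrices that become Z-matrices when $k$ rows and the corresponding columns are deleted.

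**Keywords** Nonnegative rank-one approximation · Maximum-edge biclique problem · Algorithmic complexity · Copositivity · Z-matrix

## 1 Introduction

The best nonnegative rank-one approximation of a nonnegative matrix is given by a dominant pair of singular vectors. Gillis and Glineur [8] showed that negative entries change the problem completely. They replace the zeros of the biadjacency matrix of a graph by a sufficiently negative number, and prove that the global minima of the resulting instance are the maximum-edge bicliques. The problem is therefore NP-hard.

Their construction may spread negative entries over every row and column. Emine and Ghaddar [7] recently reduced the magnitude of these entries, while keeping their positions. Tractable cases are known as well, for example when the spectral norm is attained by nonnegative vectors [3] or, for nonnegative principal component analysis, when the rank is fixed [2, 9]. To our knowledge, the complexity was not known for matrices of arbitrary rank that are nonnegative outside a few rows and columns. This case decides how far the hardness result of [8] can be pushed towards nonnegative matrices.

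### 1.1 Outline of the paper

Section 2 defines the problem, called R1N, and the number $k$ of rows and columns covering the negative entries. Sections 3 and 4 establish the following results for $m$-by-$n$ matrices.

- Any problem with $K\ge2$ finite-valued variables and pairwise constraints can be encoded in R1N with $k\le2\lceil\sqrt K\rceil+2$. If it has solutions, they correspond one-to-one to the global minima (Theorem 1).
- Under the exponential time hypothesis (ETH), no exact algorithm runs in time $f(k)L^{o(k^2)}$, where $L$ is the binary input length (Corollary 1).
- There is an exact algorithm running in time $(m+n)^{k^2/2+O(k)}\mathrm{poly}(L)$ (Theorem 4).
- For fixed $k\ge 6$ and large $m=n$, the largest finite number of global minima is $n^{\Theta(k^2)}$ (Corollary 2 and Theorem 3).

Section 5 returns to bicliques. For graphs with $\nu$ vertices and a given target size, $\Theta(\sqrt{\nu/\log\nu})$ is the optimal worst-case value of $k$ in a one-to-one characterization of polynomial size. That section also states the consequences for copositive matrices.

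### 1.2 Notation

We write $[N]=\{1,\dots,N\}$, $\mathbf 1$ for the all-ones vector and $e_j$ for the $j$th unit vector. The norm $\|\cdot\|$ is Euclidean, $x_+=\max(0,x)$ and $x_-=\max(0,-x)$. The support of $x$ is $\mathrm{supp}(x)$. Subvectors and submatrices are written $x_I$ and $M(I,J)$. Inequalities between vectors hold entrywise. A *line* is a row or a column, and it is *signed* if it contains a negative entry.

## 2 Nonnegative rank-one approximation with few signed lines

For $M\in\mathbb R^{m\times n}$, we consider

$$\min_{u\ge0,\;v\ge0}\ \|M-uv^T\|_F^2. \tag{R1N}$$

As in [8], a global minimum is identified with the matrix $uv^T$, and $\mathcal G(M)$ denotes the set of global minima. We assume that $M$ has a positive entry, since otherwise $\mathcal G(M)=\{0\}$. Let

$$\sigma_+(M)=\max_{\substack{u,v\ge0\\ \|u\|=\|v\|=1}}u^TMv=\max_{v\ge0,\ \|v\|=1}\|(Mv)_+\|>0. \tag{1}$$

Optimizing the scale of $uv^T$ shows that the optimal value of R1N is $\|M\|_F^2-\sigma_+(M)^2$. The global minima are the matrices $(Mv)_+v^T$, where $v$ attains the second maximum in (1).

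Let $\kappa(M)$ be the least number of lines containing all negative entries of $M$. By König's theorem, such a set of lines can be found by bipartite matching.

*Example 1* The crown graph is $K_{2s,2s}$ minus a perfect matching. Its maximum-edge bicliques are the pairs $(I,[2s]\setminus I)$ with $|I|=s$, so there are $\binom{2s}{s}$ of them. The matrix that [8] associates with this graph has a negative diagonal. Hence $\kappa(M)=2s$, which is half the number of vertices.

A *witness* of a symmetric matrix $F$ is a nonzero vector $\xi\ge0$ with $\xi^TF\xi\le0$. The matrix is *strictly copositive* if it has no witness, and *copositive* if $\xi^TF\xi\ge0$ for all $\xi\ge0$. The witnesses of a copositive matrix are called its *zeros*. By the first-order optimality conditions, a zero $\xi$ satisfies $F\xi\ge0$, with equality on $\mathrm{supp}(\xi)$.

We call $H$ a set of *hubs* of $F$ if $F_{ij}\le0$ for all distinct $i,j\notin H$. In other words, deleting the hubs leaves a Z-matrix.

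**Lemma 1** *Let*

$$A=\begin{pmatrix}0&M\\M^T&0\end{pmatrix},\qquad F_\sigma=\sigma I-A .$$

*Then $F_\sigma$ has a set of $\kappa(M)$ hubs, and it is strictly copositive if and only if $\sigma>\sigma_+(M)$. For $\sigma=\sigma_+(M)$ it is copositive, and $\mathcal G(M)$ is a continuous image of its set of zeros.*

*Proof* Take as hubs the lines covering the negative entries. For $\xi=(u,v)\ge0$,

$$\xi^TA\xi=2u^TMv\le2\sigma_+(M)\|u\|\|v\|\le\sigma_+(M)\|\xi\|^2 .$$

Equality holds for $\xi\ne0$ exactly when $\xi$ is a positive multiple of a maximizing pair in (1). The required map is $(u,v)\mapsto\sigma_+(M)uv^T/(\|u\|\|v\|)$. □

## 3 Encoding $K$ choices with $O(\sqrt K)$ signed rows

A *selection problem* consists of integers $K,N\ge2$ and a list $\mathcal F$ of forbidden pairs $\{(i,a),(j,b)\}$, with $i,j\in[K]$ and $a,b\in[N]$. A *solution* is a vector $\alpha\in[N]^K$ for which no forbidden pair has both $\alpha_i=a$ and $\alpha_j=b$. We allow $(i,a)=(j,b)$, which forbids a single value.

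The idea of the encoding is as follows. A vector of $D$ hubs selects one of $N^D$ small boxes. We arrange for the objective to be exactly constant near the center of each box. The position within the box is then still free, and after magnification it can select a second box, and so on. Each repetition makes $D$ new choices and costs only one new hub. Thus $D$ repetitions make $D^2$ choices with about $2D$ hubs.

Reusing the same coordinates at successive scales is inspired by the folding constructions for deep rectifier networks [13]. The difficulty here is to realize it by a single quadratic form with a prescribed sign pattern.

### 3.1 Additional definitions

The *coupling* of two distinct variables in a quadratic polynomial is the coefficient of their product. The polynomial is *attractive* in a set of variables if all couplings within that set are strictly negative. Its *quadratic part* is the sum of its terms of degree two. All polynomials in this section have rational coefficients.

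### 3.2 Key lemmas

The first lemma provides the selection of one box.

**Lemma 2** *Let $D,N\ge2$ and $r=1/(10N)$. In time polynomial in $D$ and $N$, one can compute a quadratic polynomial $g(t,x)$, with $t\in\mathbb R^D$ and $x\in\mathbb R^{2h}$ for some $h=O(D^2N^2)$, and affine functions $\chi_{ia}(t,x)$ for $i\in[D]$ and $a\in[N]$, such that:*

*(a) $g$ is attractive in $x$.*

*(b) On $\mathbb R^D\times\mathbb R_+^{2h}$, the polynomial $g$ is nonnegative and its quadratic part vanishes only at the origin.*

*(c) If $x\ge0$ and $g(t,x)=0$, then $\|t-\alpha\|_\infty\le r$ for some $\alpha\in[N]^D$. Moreover, $x$ is determined by $t$, $\|x\|_\infty\le10N^2$, and $\chi_{ia}(t,x)$ equals $1$ if $\alpha_i=a$ and $0$ otherwise.*

*(d) If $\|t-\alpha\|_\infty\le r/2$ for some $\alpha\in[N]^D$, then $g(t,x)=0$ for some $x\ge0$.*

*Proof* See Appendix A. □

Feeding one copy of $g$ into another creates couplings of both signs between their variables. The next lemma corrects all these signs with one additional variable per copy.

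**Lemma 3** *Let $x=(x^1,\dots,x^\beta)$ be divided into blocks. For each $l$, let $G_l(t,x^1,\dots,x^l)$ be a quadratic polynomial that is attractive in $x^l$ and nonnegative for $x\ge0$. Introduce scalar variables $w_l$ and set $\rho_l=1+\mathbf 1^Tx^l-w_l$. One can compute in polynomial time a number $W>0$ and a quadratic polynomial $\Gamma(t,w,x)$ with the following properties. It is attractive in all of $x$, it vanishes wherever all $G_l$ and $\rho_l$ vanish, and*

$$\Gamma\ge\frac12\sum_{l=1}^\beta W^{-2l}(G_l+\rho_l^2)\qquad\text{for }x\ge0. \tag{2}$$

*Proof* Choose $\tau\ge1$ so that, for every $l$, the couplings of $\tau G_l$ within $x^l$ are at most $-3$. Let $C\ge1$ bound the absolute values of all coefficients of the polynomials $\tau G_l$. Put $W=3C\beta$ and

$$\Gamma=\sum_lW^{-2l}(\tau G_l+\rho_l^2)-3C\sum_{l<l'}W^{-2l'}\rho_l\rho_{l'}.$$

With $\bar\rho_l=W^{-l}\rho_l$, the last term has absolute value at most

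$$\frac{3C}{2W}\sum_{l<l'}(\bar\rho_l^2+\bar\rho_{l'}^2)\le\frac12\sum_l\bar\rho_l^2 .$$

This proves (2). A coupling within block $l$ is at most $W^{-2l}(-3+2+2C/W^2)<0$. A coupling between blocks $l<l'$ is at most $W^{-2l'}(2C-3C)<0$. □

The third lemma turns hubs into signed rows.

**Lemma 4** *Let $F$ be a rational copositive matrix and $H$ a set of $k\ge1$ indices, with $F_{jj'}<0$ for all distinct $j,j'\notin H$. Suppose we are given a rational $\gamma>0$ such that every zero satisfies $\xi_i\ge\gamma\|\xi\|_1$ for all $i\in H$. One can compute in polynomial time an integer matrix $M$ with at most $k$ signed rows, and an integer $\sigma\ge\sigma_+(M)$, such that $\sigma_+(M)=\sigma$ if and only if $F$ has a zero. In that case, $v\mapsto(Mv)v^T$ is a bijection from the zeros of unit norm to $\mathcal G(M)$.*

*Proof* Rescale $F$ so that it is integral and $F_{jj'}\le-k$ for distinct $j,j'\notin H$. Choose an integer $\Lambda\ge\max(2,\,1/\gamma,\,k+\max_{j,j'}|F_{jj'}|)$. Let $R$ have the $k$ rows $(\Lambda e_i-\mathbf 1)^T$, $i\in H$. For $j\ne j'$,

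$$(F+R^TR)_{jj'}=F_{jj'}+k-\Lambda\,|\{j,j'\}\cap H|\le0 .$$

For each $j<j'$, append to $R$ the nonnegative row $e_j^T-(F+R^TR)_{jj'}e_{j'}^T$. The resulting matrix $M_0$ makes $F+M_0^TM_0$ diagonal.

Choose an integer $\sigma\ge1$ whose square is at least every diagonal entry of this matrix. Write the differences in base four and append the corresponding rows of the form $2^se_j^T$. This gives a matrix $M$ with $M^TM=\sigma^2I-F$. For a unit vector $v\ge0$,

$$\|(Mv)_+\|^2\le\|Mv\|^2=\sigma^2-v^TFv\le\sigma^2 .$$

Equality throughout requires $v$ to be a zero. Conversely, every zero has $Rv\ge0$ by the choice of $\Lambda$, so $Mv\ge0$ and equality holds. The claims follow from (1), since a nonzero matrix $(Mv)v^T$ determines the nonnegative unit vector $v$. □

### 3.3 Global minima of the constructed instance

**Theorem 1** *Given a selection problem, one can compute, in time polynomial in $K$ and $N$, an integer matrix $M$ and an integer $\sigma$ such that:*

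*(i) $M$ has at most $2\lceil\sqrt K\rceil+2$ signed rows.*

*(ii) $\sigma_+(M)\le\sigma$, with equality if and only if the problem has a solution.*

*(iii) If there is a solution, then $\mathcal G(M)$ is in one-to-one correspondence with the set of solutions. The solution associated with $uv^T$ is an explicit affine function of $v/v_1$.*

*Proof* Let $D=\lceil\sqrt K\rceil$. By adding variables with a single permitted value, we may assume $K=D^2$. Write $\alpha=(\alpha^1,\dots,\alpha^D)$ with $\alpha^l\in[N]^D$.

Take $g$, $\chi$ and $r$ from Lemma 2, and put $\vartheta=2(N+1)/r$. Introduce a vector of variables $t^1\in\mathbb R^D$ and blocks $x^1,\dots,x^D\in\mathbb R_+^{2h}$. For $l\in[D]$, define recursively

$$G_l=g(t^l,x^l),\qquad t_i^{l+1}=\vartheta\Big(t_i^l-\sum_{a=1}^Na\,\chi_{ia}(t^l,x^l)\Big).$$

The vector $t^{l+1}$ is an affine function of $t^1,x^1,\dots,x^l$, with coefficients of polynomial length. It is not a new variable.

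A final block $x^{D+1}\ge0$ has one variable for each forbidden pair $c\in\mathcal F$. If $c$ forbids having both $\alpha_i^l=a$ and $\alpha_j^{l'}=b$, let

$$y_c=x_c^{D+1}+\chi_{ia}(t^l,x^l)+\chi_{jb}(t^{l'},x^{l'})-1 .$$

Define

$$G_{D+1}=\|t^{D+1}\|^2+\sum_cy_c^2-\frac1{2|\mathcal F|}\Big(\sum_cy_c\Big)^2\ \ge\ \|t^{D+1}\|^2+\frac12\sum_cy_c^2 ,$$

where the terms in $y$ are omitted if $\mathcal F$ is empty. Each $G_l$ is nonnegative and attractive in $x^l$. Lemma 3, with $\beta=D+1$, therefore gives a polynomial $\Gamma(t^1,w,x)$.

We first determine where $\Gamma$ vanishes for $x\ge0$. By (2), this happens exactly when all $G_l$ and $\rho_l$ vanish. Lemma 2(c) then provides vectors $\alpha^l\in[N]^D$ with

$$t^l=\alpha^l+t^{l+1}/\vartheta\quad(l\in[D]),\qquad t^{D+1}=0. \tag{3}$$

Since $y_c=0$ and $x_c^{D+1}\ge0$, no forbidden pair occurs, so $\alpha$ is a solution. It determines every $t^l$ by (3), and hence $x$ and $w$.

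Conversely, let $\alpha$ be a solution and define the $t^l$ by (3). Downward induction gives $0\le t^{l+1}\le(N+1)\mathbf 1$ and $\|t^l-\alpha^l\|_\infty\le r/2$. Lemma 2(d) supplies $x^1,\dots,x^D$, and Lemma 2(c) shows that they agree with the recursion for $t^{l+1}$. The equations $y_c=0$ and $\rho_l=0$ supply $x^{D+1}\ge0$ and $w$.

Thus the points where $\Gamma$ vanishes correspond one-to-one to the solutions. At these points, the entries of $t^1$ and $w$ are at least $1$, and all variables are bounded by an explicit polynomial in $D$ and $N$.

Next, suppose that the quadratic part of $\Gamma$ vanishes at a nonnegative point. Apply (2) along the ray through this point. The quadratic parts of all $G_l$ and $\rho_l^2$ must vanish there too. Lemma 2(b) gives $t^1=0$ and $x^1=0$, and then successively $x^2=\dots=x^D=0$. The bound on $G_{D+1}$ gives $x^{D+1}=0$, and finally $w=0$.

Let $F$ be the matrix of the homogenization of $\Gamma$, in the variables $\xi=(z,t^1,w,x)$. It is copositive, and by the previous paragraph all its zeros have $z>0$. Its zeros of unit norm therefore correspond one-to-one to the solutions.

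Take $z$, $t^1$ and $w$ as hubs; there are $1+D+(D+1)=2D+2$ of them. The bounds above provide $\gamma$, and Lemma 4 applies. Finally, $\alpha_i^l=\sum_aa\,\chi_{ia}(t^l,x^l)$ is an affine function of $\xi/z$. □

**Corollary 1** *Unless ETH fails, there is no computable function $f$ for which one can decide whether $\sigma_+(M)\ge\sigma$ in time $f(k)L^{o(k^2)}$. Here $M$ is an integer matrix with at most $k$ signed rows, $\sigma$ is an integer, and $L$ is the binary input length.*

*Proof* Under ETH, the existence of a $K$-clique in an $N$-vertex graph cannot be decided in time $f(K)N^{o(K)}$ for any computable $f$ [5]. This is a selection problem: forbid two different variables from taking equal or nonadjacent vertices as values. Theorem 1 gives $k^2=O(K)$ and $L=(KN)^{O(1)}$. □

**Corollary 2** *There is a constant $c>0$ such that, for every $k\ge6$ and all sufficiently large $n$, some $n$-by-$n$ matrix with at most $k$ signed rows has a finite set of at least $n^{ck^2}$ global minima.*

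*Proof* Apply Theorem 1 with $D=\lfloor k/2\rfloor-1\ge k/4$, $K=D^2$ and $\mathcal F=\emptyset$. The matrix has exactly $N^{D^2}$ global minima. Its dimensions are at most $(DN)^{c_0}$ for an absolute constant $c_0$. Take $N=\lfloor n^{1/c_0}/D\rfloor$ and pad with zero rows and columns, which does not change the number of global minima. □

*Remark 1 (Precision)* The entries of $M$ have polynomial length, but they are not polynomially bounded. Corollary 1 concerns exact solutions and makes no claim about approximation within a fixed relative error.

## 4 Exact algorithm

We now show that the exponent $k^2$ is also sufficient. The algorithm uses two classical ideas. The first is that inequalities with a Z-matrix sign pattern are preserved under entrywise minima [6, 12]. The second is that Helly's theorem bounds the number of convex constraints needed to determine an optimum [1]. We apply them repeatedly, with cutting planes that remove one dimension at each step.

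Throughout this section, $F$ is a symmetric matrix of order $p$ with a set $H$ of $k$ hubs. The Z-matrix left after deleting the hubs is denoted $Q$.

### 4.1 Chains

Given vectors $\xi^1,\dots,\xi^l$, with $l\ge0$, let $P(\xi^1,\dots,\xi^l)$ be the polyhedron

$$\xi\ge0,\qquad\mathbf 1^T\xi_H\ge1,\qquad(F\xi)_j\ge0\ \ (j\notin H),\qquad-(\xi^i)^TF\xi\ge0\ \ (i\in[l]). \tag{4}$$

The sequence is a *chain* if $\xi^i\in P(\xi^1,\dots,\xi^{i-1})$ for every $i$. A chain is *free* if $\xi_H^1,\dots,\xi_H^l$ are linearly independent. In particular, a free chain has length at most $k$.

**Lemma 5** *From a chain that is not free, one can compute a witness whose support is contained in $\bigcup_i\mathrm{supp}(\xi^i)$.*

*Proof* Take $\gamma\ne0$ with $\sum_i\gamma_i\xi_H^i=0$. Put

$$a=\sum_i(\gamma_i)_+\xi^i,\qquad b=\sum_i(\gamma_i)_-\xi^i,\qquad\zeta=\min(a,b).$$

Each $\xi_H^i$ is nonnegative and nonzero, so $\zeta_H=a_H=b_H\ne0$. The nonnegative vectors $a'=a-\zeta$ and $b'=b-\zeta$ have disjoint supports outside $H$. We have

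$$\zeta^TF\zeta=a^TFb-a'^TFb-b'^TFa+a'^TFb' .$$

Here $a^TFb\le0$, because $(\xi^i)^TF\xi^{i'}\le0$ for $i\ne i'$. The vectors $Fa$ and $Fb$ are nonnegative outside $H$. Finally, $a'^TFb'\le0$ because $Q$ is a Z-matrix. Hence $\zeta^TF\zeta\le0$. □

**Lemma 6** *Given a free chain of length $l$, one can construct a list of at most $(p+1)^{k-l}$ points of $P=P(\xi^1,\dots,\xi^l)$ with the following property. If a set $S$ contains the supports of all the $\xi^i$ and of some point of $P$, then it contains the support of a point in the list.*

*Proof* Call the vectors $-\xi^1,\dots,-\xi^l$ and $e_j$, $j\notin H$, *generators*. They are linearly independent, so their span is the kernel of a linear map $\Pi:\mathbb R^p\to\mathbb R^{k-l}$. Let $J$ be the set of indices at which all the $\xi^i$ vanish.

Each linear form on a left-hand side in (4) is positive on at most one generator:

- The forms $\xi_j$ for $j\in H$, and $\mathbf 1^T\xi_H$, are positive on none.
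- For $j\notin H$, the forms $\xi_j$ and $(F\xi)_j$ can be positive only on $e_j$.
- The form $-(\xi^i)^TF\xi$ can be positive only on $-\xi^i$.

Suppose $a,b\in P$ and $\Pi a=\Pi b$. Write $a-b=\sum_q\gamma_qq$, where $q$ ranges over the generators, and set

$$c=a-\sum_q(\gamma_q)_+q=b-\sum_q(\gamma_q)_-q .$$

Let $f$ be one of the forms in (4). If $f(q)>0$ for a generator with $\gamma_q>0$, the second expression gives $f(c)\ge f(b)$. Otherwise the first gives $f(c)\ge f(a)$. Hence $c\in P$. Moreover, $\Pi c=\Pi a$, and $c_j=\min(a_j,b_j)$ for $j\in J$. It follows that the polyhedra

$$Z_U=\Pi\{\xi\in P:\xi_U=0\},\qquad U\subseteq J,$$

satisfy $Z_{U\cup U'}=Z_U\cap Z_{U'}$.

For each $U\subseteq J$ with $|U|\le k-l$ and $Z_U\ne\emptyset$, let $z_U$ be the point of least norm in $Z_U$. Put $\bar U=\{j\in J:z_U\in Z_{\{j\}}\}$, so that $z_U\in Z_{\bar U}$. Add to the list a vertex of

$$\{\xi\in P:\Pi\xi=z_U,\ \xi_{\bar U}=0\}.$$

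This produces at most $(p+1)^{k-l}$ points.

Now let $S$ be as in the statement and let $I=[p]\setminus S$. Then $I\subseteq J$ and $Z_I\ne\emptyset$. Let $z$ be the point of least norm in $Z_I$. We claim that $z=z_U$ for some $U\subseteq I$ with $|U|\le k-l$.

If $z=0$ or $I=\emptyset$, take $U=\emptyset$. Otherwise, the sets $Z_{\{j\}}$, $j\in I$, and the open ball of radius $\|z\|$ centered at the origin have empty intersection. By Helly's theorem, at most $k-l+1$ of these convex sets already have empty intersection. The ball must be one of them, and the others give $U$.

For this $U$ we have $I\subseteq\bar U$, so the corresponding point of the list is supported in $S$. □

### 4.2 Enumerating witnesses

---

**Algorithm 1** Witness enumeration

**Require:** A symmetric matrix $F$ with a set $H$ of hubs.

1. Initialize $\mathcal W\leftarrow\emptyset$ and a queue containing the empty chain.
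2. While the queue is nonempty, remove a chain from it.
   - If it is not free, add the witness of Lemma 5 to $\mathcal W$.
   - If it is free, extend it by each point of Lemma 6 in turn, and put these extensions in the queue.
3. Return $\mathcal W$.

---

**Theorem 2** *Algorithm 1 returns at most $(p+1)^{k(k+1)/2}$ witnesses. Suppose that*

$$\xi^*\ge0,\quad\mathbf 1^T\xi_H^*=1,\quad(F\xi^*)_j\ge0\ \ (j\notin H),\quad(F\xi^*)_j\le0\ \ (j\in\mathrm{supp}(\xi^*)). \tag{5}$$

*Then one of them is supported in $\mathrm{supp}(\xi^*)$. For rational $F$ of binary length $L$, the algorithm takes time $p^{k^2/2+O(k)}\mathrm{poly}(L)$, and strict copositivity can be decided within the same bound.*

*Proof* The search tree has depth at most $k+1$, and at most $\prod_{l=0}^k(p+1)^{k-l}$ leaves.

If a chain is supported in $S=\mathrm{supp}(\xi^*)$, then (5) gives $(\xi^i)^TF\xi^*\le0$ for all $i$. Thus $\xi^*$ belongs to its polyhedron. If the chain is free, Lemma 6 extends it within $S$. Repeating this leads to a chain supported in $S$ that is not free, and Lemma 5 applies.

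Each point in Lemma 6 is computed by polynomially many linear and convex quadratic programs, which are solvable in polynomial time [10]. The points $z_U$ and the vertices are determined by linear systems of order $p^{O(1)}$ formed from the current data. By Cramer's rule, each level therefore multiplies the length of the numbers by at most $p^{O(1)}$. This gives the running time.

It remains to test strict copositivity. If $Q$ is not positive definite, take $y\ne0$ with $y^TQy\le0$. Since $|y|^TQ|y|\le y^TQy$, the vector $|y|$, extended by zeros, is a witness.

Suppose that $Q$ is positive definite and that $F$ has a witness. Then $\xi^TF\xi$ attains a minimum $\lambda\le0$ on $\{\xi\ge0:\mathbf 1^T\xi_H=1\}$. A minimizer satisfies $F\xi^*\ge\lambda\sum_{i\in H}e_i$, with equality on its support, and hence satisfies (5). So $F$ is strictly copositive exactly when $Q$ is positive definite and $\mathcal W=\emptyset$. □

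### 4.3 Counting and computing global minima

**Theorem 3** *For every real $m$-by-$n$ matrix $M$ with $\kappa(M)=k$, the set $\mathcal G(M)$ has at most $(m+n+1)^{k(k+1)/2}+1$ connected components.*

*Proof* By Lemma 1, it suffices to count the components of the set of zeros of $F=F_{\sigma_+(M)}$.

A zero $\xi$ with $\xi_H\ne0$ satisfies (5) after scaling. Take $\zeta\in\mathcal W$ supported in $\mathrm{supp}(\xi)$. Then $\zeta^TF\zeta=\zeta^TF\xi=0$, so the segment from $\xi$ to $\zeta$ consists of zeros. Such zeros therefore meet at most $|\mathcal W|$ components.

The copositive Z-matrix $Q$ is positive semidefinite, since $y^TQy\ge|y|^TQ|y|\ge0$. The zeros with $\xi_H=0$ are thus the nonzero nonnegative vectors in its kernel. They form a convex set. □

Global minima are irrational in general, so we describe one by its support.

**Theorem 4** *Let $M$ be an integer $m$-by-$n$ matrix of binary length $L$, with a positive entry and with $\kappa(M)=k$. In time $(m+n)^{k^2/2+O(k)}\mathrm{poly}(L)$, one can find sets $I$ and $J$ such that $M(I,J)$ has a unique best rank-one approximation which, extended by zeros, belongs to $\mathcal G(M)$.*

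*Proof* Let $A$ be as in Lemma 1. A maximizer of $\xi^TA\xi$ over nonnegative unit vectors is a local maximizer of the Rayleigh quotient on its own support $S$. It is therefore an eigenvector for the largest eigenvalue of $A(S,S)$. In particular, $\sigma_+(M)$ is an eigenvalue of a principal submatrix of $A$.

Distinct roots of an integer polynomial are at least $2^{-\mathrm{poly}(b)}$ apart, where $b$ is its binary length [11]. Apply this to products of two characteristic polynomials. It gives $\varepsilon=2^{-\mathrm{poly}(L)}$ such that distinct eigenvalues of principal submatrices of $A$ differ by more than $\varepsilon$. Using Lemma 1 and Theorem 2, bisection finds a rational $\sigma$ with $\sigma\le\sigma_+(M)\le\sigma+\varepsilon$.

Delete indices one at a time to obtain a minimal set $S$ for which $F_\sigma(S,S)$ has a witness. Every submatrix tested has a set of at most $k$ hubs. By minimality, a maximizer of $\xi^TA\xi$ over nonnegative unit vectors supported in $S$ is positive on $S$. Hence the largest eigenvalue of $A(S,S)$ has a positive eigenvector and lies in $[\sigma,\sigma_+(M)]$. By the choice of $\varepsilon$, it equals $\sigma_+(M)$.

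This eigenvalue is simple. Otherwise, moving within its eigenspace to the boundary of the orthant would give a witness with smaller support. The row and column indices in $S$ are the required sets $I$ and $J$. □

## 5 Maximum bicliques and copositive matrices

We can now determine how far the number of signed lines in the characterization of [8] can be reduced. Unlike that characterization, ours takes a target size $B$ as input. Setting $B$ to the maximum number of edges in a biclique gives the maximum-edge bicliques.

**Theorem 5**

*(i) Given a bipartite graph with $\nu\ge4$ vertices and an integer $B\ge1$, one can compute in polynomial time an integer matrix $M$ with $O(\sqrt{\nu/\log\nu})$ signed rows and an integer $\sigma\ge\sigma_+(M)$. Equality holds if and only if some biclique has at least $B$ edges. In that case, $\mathcal G(M)$ is in one-to-one correspondence with these bicliques.*

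*(ii) Fix $c\ge1$ and consider the crown graph with $\nu=4s$ vertices. If $M$ is a real $m$-by-$n$ matrix with $m+n\le\nu^c$, and $\mathcal G(M)$ is in one-to-one correspondence with the maximum-edge bicliques of this graph, then $\kappa(M)=\Omega(\sqrt{\nu/\log\nu})$.*

*Proof* (i) Let $V_1$ and $V_2$ be the two sides. Divide the vertices into $K=\lceil\nu/\lfloor\log_2\nu\rfloor\rceil$ ordered groups, each of size at most $\log_2\nu$.

The variable of a group takes values $(X,y_1,y_2)$, where $X$ is a subset of the group and $y_1,y_2\in\{0,\dots,\nu\}$. Thus $N=\nu(\nu+1)^2$ values suffice, and unused values are forbidden. Impose the following conditions:

- Selected vertices on opposite sides are adjacent.
- For $i=1,2$, the counter $y_i$ equals that of the preceding group plus $|X\cap V_i|$, starting from zero.
- In the last group, $y_1y_2\ge B$.

Each condition is a conjunction of constraints on at most two variables. The solutions correspond one-to-one to the bicliques with at least $B$ edges, and Theorem 1 applies.

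(ii) By Example 1 and Theorem 3, with $k=\kappa(M)$,

$$2^{\nu/4}\le\binom{2s}{s}\le(\nu^c+1)^{k(k+1)/2}+1 .$$

Taking logarithms gives the result. □

Testing copositivity is co-NP-complete in general [14], and special classes defined by sign and order conditions are studied in [4]. For Z-matrices it amounts to testing positive semidefiniteness. Our results show how the complexity grows with the number of hubs.

**Corollary 3** *For integer symmetric matrices of order $p$ and binary length $L$, given with a set of $k$ hubs, copositivity and strict copositivity can be decided in time $p^{k^2/2+O(k)}\mathrm{poly}(L)$. Unless ETH fails, neither can be decided in time $f(k)L^{o(k^2)}$ for a computable $f$.*

*Proof* For strict copositivity, use Theorem 2 and the matrix $F$ from the proof of Theorem 1, as in Corollary 1.

The minimum of $\xi^TF\xi$ over nonnegative unit vectors is an eigenvalue of a principal submatrix. The nonzero eigenvalues of such a submatrix have a nonzero integer as their product. So this minimum is either zero or larger in absolute value than $\varepsilon=(2+\sum_{i,j}|F_{ij}|)^{-p}$. Hence $F$ is copositive exactly when $F+\varepsilon I$ is strictly copositive, and $F$ is strictly copositive exactly when $F-\varepsilon I$ is copositive. □

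## 6 Conclusion

We have shown that R1N is solvable in polynomial time when its negative entries lie in a fixed number $k$ of lines. Under ETH, the degree of this polynomial must grow quadratically with $k$. The same quadratic exponent governs the largest finite number of global minima, without any complexity assumption. For a given target size, it follows that $\Theta(\sqrt{\nu/\log\nu})$ signed lines are necessary in the worst case, and always sufficient, for a one-to-one characterization of bicliques of polynomial size. We have not determined the constant in front of $k^2$, and Theorem 3 does not bound the number of local minima that are not global.

## Appendix A: Proof of Lemma 2

For $\alpha\in[N]^D$, let $\Omega_\alpha=\{t:\|t-\alpha\|_\infty\le r\}$, and let $\Omega$ be the union of these boxes. Let $\delta(t)$ be the $\ell_1$-distance from $t$ to $\Omega$, and put

$$\omega(t)=\sum_i\mathrm{dist}\big(t_i,[1-r,N+r]\big)^2 .$$

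A *direction* is a linear form $\lambda(t)=t_i\pm Nt_{i'}$, for an ordered pair $i\ne i'$. On $\Omega_\alpha$, it differs by at most $(N+1)r\le1/5$ from the integer $\lambda(\alpha)\in[-2N^2,2N^2]$.

Let $a_1(t),\dots,a_h(t)$ be the following affine functions:

- $t_i-a-r$ and $t_i-a+r$, for $i\in[D]$ and $a\in[N]$;
- $\lambda(t)-m-j/5$, for each direction $\lambda$, each integer $m$ with $-2N^2\le m<2N^2$, and each $j\in[4]$.

Thus $h=O(D^2N^2)$. Put $T=\sum_j|a_j|$. Let $\mathcal S$ be the vector space of functions

$$\pi(t)+\sum_j\theta_j\,a_j(t)|a_j(t)|,$$

where $\pi$ is a polynomial of degree at most two and $\theta\in\mathbb R^h$. It contains each $(a_j)_+^2$ and $(a_j)_-^2$, and hence $\omega$.

Steps 1–3 construct a function in $\mathcal S$ that dominates the square of a shift of $T$ and agrees with it exactly on $\Omega$. Steps 4 and 5 use it to define and analyze $g$.

**1. A function $T_1\in\mathcal S$ with $T-T_1\ge\delta$, and $T_1=T$ on $\Omega$.** For $c<c'$, consider

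$$\varphi(s)=|s-c|+|s-c'|-\frac{(s-c)|s-c|-(s-c')|s-c'|}{c'-c}.$$

This function vanishes outside $(c,c')$. Inside, it equals $2(s-c)(c'-s)/(c'-c)$, which is at least $\min(s-c,c'-s)$.

For each coordinate $s=t_i$, use the pairs $(c,c')=(a+r,a+1-r)$ with $a\in[N-1]$. For each direction $s=\lambda(t)$, use the pairs $(m+\frac15,m+\frac25)$ and $(m+\frac35,m+\frac45)$. Let $T_1$ be the sum of the corresponding fractions, plus the constant $D(N-1+2r)$. The only functions $a_j$ not yet paired are $t_i-1+r$ and $t_i-N-r$. Therefore

$$T-T_1=\sum\varphi+2\sum_i\mathrm{dist}\big(t_i,[1-r,N+r]\big),$$

where the first sum runs over all the pairs. This is at least $\delta$, and it vanishes on $\Omega$.

**2. A function $T_2\in\mathcal S$ with $T_2=T^2$ on $\Omega$.** On $\Omega_\alpha$, the terms of $T$ belonging to a direction $\lambda$ add up to

$$\text{const}+8\lambda(\alpha)\lambda(t)-4\lambda(\alpha)^2 ,$$

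with a constant independent of $\alpha$. Indeed, when $\lambda(\alpha)$ increases from $m$ to $m+1$, both expressions increase by $8(\lambda(t)-m-\frac12)$.

When the two directions $t_i\pm Nt_{i'}$ are added, all terms involving both $i$ and $i'$ cancel. Thus, on $\Omega_\alpha$,

$$T(t)=\sum_i\tau_{i,\alpha_i}(t_i)$$

for univariate affine functions $\tau_{i,a}$. Consequently, $T^2$ is a sum over $i<i'$ of quadratic polynomials in $(t_i,t_{i'})$ whose coefficients depend only on $(\alpha_i,\alpha_{i'})$.

The three directions $t_i+Nt_{i'}$, $t_i-Nt_{i'}$ and $t_{i'}+Nt_i$ are pairwise nonproportional. Their squares therefore span the quadratic forms in two variables. Hence every quadratic polynomial in $(t_i,t_{i'})$ is a sum of three univariate quadratics, one in each direction. Each of these directions is injective on $[N]^2$, so the coefficients can be regarded as functions of $\lambda(\alpha)$.

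It remains to show the following. Given univariate quadratics $\pi_m$ for $|m|\le2N^2$, some function in $\mathcal S$ equals $\pi_m(\lambda(t))$ whenever $|\lambda(t)-m|\le1/5$. The three polynomials $(s-m-j/5)^2$, $j\in[3]$, span the polynomials of degree at most two. Write

$$\pi_{m+1}(s)-\pi_m(s)=\sum_{j=1}^3c_{mj}(s-m-j/5)^2 .$$

Then $\pi_{-2N^2}(s)+\sum_{m,j}c_{mj}(s-m-j/5)_+^2$, evaluated at $s=\lambda(t)$, has the required property.

**3. A dominating function.** The function $T_2-T^2$ vanishes on the bounded set $\Omega$. It is an explicit sum of products of two Lipschitz functions, and $T$ itself is Lipschitz. From their coefficients we can compute $\Lambda_0\ge1$ such that

$$|T_2-T^2|\le\Lambda_0(\delta+\delta^2),\qquad T\le\Lambda_0+\Lambda_0\sqrt\omega .$$

A coordinate in $[1-r,N+r]$ contributes less than $1$ to $\delta$, so $\delta^2\le D(\delta+\omega)$. Put $\Lambda=(D+1)\Lambda_0^2$ and $\Delta=\Lambda-T$. Then

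$$|T_2-T^2|\le\Lambda(\delta+\omega),\qquad(\Delta_-)^2\le\Lambda\omega .$$

Define $\psi=\Lambda^2-2\Lambda T_1+T_2+3\Lambda\omega\in\mathcal S$. Since

$$\psi-\Delta^2=2\Lambda(T-T_1)+(T_2-T^2)+3\Lambda\omega ,$$

we obtain

$$\psi-\Delta^2-(\Delta_-)^2\ge\Lambda(\delta+\omega). \tag{6}$$

On $\Omega$, we have $\psi=\Delta^2$ and $0\le\Delta\le\Lambda$.

**4. The polynomial $g$.** Write $\psi=\pi+\sum_j\theta_ja_j|a_j|$. Choose a rational $\mu>0$ with

$$4h\mu\le1,\qquad\mu\max_j|\theta_j|\le1,\qquad4\Lambda\mu\le r .$$

Set $\varepsilon_j=-\mu\theta_j/2\in[-\frac12,\frac12]$ and $\eta=\mu/(1+h\mu)$. The vector $x$ has two entries $p_j,q_j$ for each $j\in[h]$. Define

$$\begin{aligned}g={}&\sum_j\Big[p_j^2+q_j^2-2(1+\varepsilon_j)a_jp_j+2(1-\varepsilon_j)a_jq_j+(1+\varepsilon_j^2)a_j^2\Big]\\&-\eta\Big(\sum_j(p_j+q_j-\varepsilon_ja_j)-\Lambda\Big)^2+\mu\pi .\end{aligned}$$

All the data are computable in time polynomial in $D$ and $N$. Every coupling within $x$ equals $-2\eta$, which proves (a).

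Fix $t$ and $x\ge0$. Let $(y_j,y_j')=(p_j,q_j)$ if $a_j\ge0$, and $(y_j,y_j')=(q_j,p_j)$ otherwise. Put

$$b_j=|a_j|+\varepsilon_ja_j,\qquad d_j=y_j-b_j+\mu\Delta,\qquad\Sigma=\sum_j(d_j+y_j').$$

The $j$th square bracket in $g$ equals

$$(y_j-b_j)^2+y_j'^2+2y_j'(|a_j|-\varepsilon_ja_j)+\mu\theta_ja_j|a_j| .$$

The expression squared in the second line of $g$ equals $\Sigma-(1+h\mu)\Delta$. Substituting $y_j-b_j=d_j-\mu\Delta$ and expanding gives the identity

$$g=\sum_j(d_j^2+y_j'^2)-\eta\Sigma^2+2\sum_jy_j'\big(|a_j|-\varepsilon_ja_j+\mu\Delta\big)+\mu(\psi-\Delta^2). \tag{7}$$

By the Cauchy–Schwarz inequality and $\eta\le1/(4h)$, we have $\eta\Sigma^2\le\frac12\sum_j(d_j^2+y_j'^2)$. Also $|a_j|-\varepsilon_ja_j\ge0$, and

$$2\mu\Delta\sum_jy_j'\ge-\frac14\sum_jy_j'^2-4h\mu^2(\Delta_-)^2\ge-\frac14\sum_jy_j'^2-\mu(\Delta_-)^2 .$$

Together with (6), these inequalities yield

$$g\ge\frac14\sum_j(d_j^2+y_j'^2)+\mu\Lambda(\delta+\omega). \tag{8}$$

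**5. Properties (b)–(d).** By (8), $g$ is nonnegative. The right-hand side of (8) grows quadratically along every ray of $\mathbb R^D\times\mathbb R_+^{2h}$: through $\omega$ if $t\ne0$, and through the sum if $t=0$. This proves (b).

If $g=0$, then (8) gives $t\in\Omega_\alpha$ for some $\alpha$, and

$$y_j'=0,\qquad y_j=b_j-\mu\Delta\qquad(j\in[h]). \tag{9}$$

So $t$ determines $x$, and $0\le y_j\le\frac32|a_j|\le10N^2$. Furthermore,

$$p_j+q_j-\varepsilon_ja_j=|a_j|-\mu\Delta .$$

Each difference $|a_j|-|a_{j'}|$ therefore agrees, on the zero set of $g$, with a fixed affine function of $(t,x)$. For $a\in[N-1]$, let $s_{i,a}$ be the affine function obtained in this way from

$$\frac{|t_i-a-r|-|t_i-a-1+r|}{1-2r}.$$

On the zero set, it equals $1$ if $\alpha_i>a$ and $-1$ otherwise. Put $s_{i,0}=1$ and $s_{i,N}=-1$. Then $\chi_{ia}=(s_{i,a-1}-s_{i,a})/2$ satisfies (c).

Finally, if $\|t-\alpha\|_\infty\le r/2$, then $|a_j(t)|\ge r/2$ for every $j$. Hence $b_j\ge r/4\ge\mu\Lambda\ge\mu\Delta$, and (9) defines a nonnegative vector $x$. For this vector, (7) gives $g=0$, which proves (d). □
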